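# The Sharp Sample Threshold of Online Tensorial Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online tensorial independent component analysis (ICA) estimates one component by projected stochastic gradient steps on the kurtosis. Li and Jordan proved that it attains error $\tilde O(\sqrt{d/T})$ in dimension $d$ once the sample size $T$ exceeds $d^4$, up to logarithms. We show that its exact threshold is
$$T_\star=\frac{40\pi^3}{729\sqrt3}\cdot\frac{d^3}{\kappa^2\log^2d},$$
where $\kappa$ is the absolute excess kurtosis. Above $T_\star$, an explicit stepsize schedule succeeds from every initial vector. Its squared error is asymptotically $\mu_6d/(\kappa^2(T-T_\star))$, where $\mu_6$ is the sixth moment of the recovered source. From a uniform start, no schedule with steps at most $d^{-2/3}$ improves the threshold or the error constant. For strictly sub-Gaussian sources, no schedule at all does. For all sub-Gaussian sources, the order $d^3/\log^2d$ is necessary even with unbounded adaptive stepsizes.

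**Keywords:** Independent component analysis, stochastic approximation, sharp threshold, stepsize schedules, large deviations

## 1 Introduction

In whitened ICA one observes independent copies of $X=AZ$. The matrix $A=(a_1,\dots,a_d)$ is orthogonal, and $Z$ has independent standardized coordinates with a common fourth moment $\mu_4\ne3$. Put $\kappa=|\mu_4-3|$ and $\varsigma=\operatorname{sign}(\mu_4-3)$. The online tensorial ICA iteration estimates a column of $A$ by
$$u_{t+1}=\Pi\big\{u_t+\eta_t\,\varsigma\,\langle u_t,X_{t+1}\rangle^3X_{t+1}\big\},\qquad \Pi(w)=w/|w|.\tag{1.1}$$
If the argument vanishes, the iterate is left unchanged. Each step takes $O(d)$ time and memory.

Li and Jordan (2021, Corollary 3.3) analyzed (1.1) for sub-Gaussian sources and uniformly random $u_0$. With failure probability $O(\epsilon)$, they bound the tangent of the angle to a component by $O(\log^{5/2}(d/\epsilon)\log T\sqrt{d/T})$, provided $T=\tilde\Omega(d^4/\epsilon^2)$. They asked whether the rate and the scaling condition can be improved or shown to be optimal. In the simpler model with one non-Gaussian direction, $d^3\log^2d$ samples are known to suffice for online gradient descent (Ben Arous et al., 2021; Ricci et al., 2025). We answer both questions for (1.1), including the constants.

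**Overview of the Main Result and Contributions.** Let $\mu_{6,i}=\mathbb EZ_i^6$ and
$$\chi=\frac{2\pi}{9\sqrt3},\qquad T_\star=\frac{15\chi^3d^3}{\kappa^2\log^2d}\approx0.982\,\frac{d^3}{\kappa^2\log^2d}.\tag{1.2}$$

**Theorem 1.1** (Informal version of Theorems 3.1 and 4.1). *Let the sources have bounded moments of all orders, fix $\epsilon\in(0,1)$, and let $d$ be large. There is a deterministic schedule such that, for every $u_0$ and every $T\ge(1+\epsilon)T_\star$, with probability $1-d^{-\omega(1)}$ some index $\mathcal I$ satisfies*
$$\tan^2\angle(u_T,a_{\mathcal I})\le(1+\epsilon)\frac{\mu_{6,\mathcal I}\,d}{\kappa^2(T-T_\star)}.$$
*Conversely, take $u_0$ uniform and any deterministic schedule with $\eta_t\le d^{-2/3}$. With high probability, all correlations $|\langle u_t,a_i\rangle|$ remain $O(\sqrt{\log d/d})$ until time $(1-\epsilon)T_\star$. For polynomially large $T$, the factor $1+\epsilon$ in the display cannot be replaced by $1-\epsilon$.*

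The contributions are as follows.

(i) The scaling condition drops from $\tilde\Omega(d^4)$ to $(1+\epsilon)T_\star$, which is $o(d^3)$. The schedule uses the sampling noise to push a rare coordinate far above the others [Lemma 3.4].

(ii) The error bound has no logarithms and has the optimal constant. It holds from any starting point, including saddle points, and does not need sub-Gaussian tails [Theorem 3.1].

(iii) Matching lower bounds hold over stepsize schedules. Under the distributional assumption of Li and Jordan, the order $d^3/\log^2d$ is necessary for every nonnegative stepsize rule [Theorem 4.1].

The lower bounds concern iteration (1.1). Batch estimators need fewer samples, as discussed in §5.

**Organization.** §2 treats a warm start, §3 an arbitrary start, and §4 the lower bounds. §5 reviews related work and §6 concludes. All proofs are in the Appendix.

## 2 Estimating a Single Component: Warm Initialization Case

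The following assumption is in force throughout.

**Assumption 2.1.** $X=AZ$ with $A$ orthogonal. The $Z_j$ are independent, with $\mathbb EZ_j=0$, $\mathbb EZ_j^2=1$, $\mathbb EZ_j^4=\mu_4\neq3$, and $\|Z_j\|_p\le B_p$ for every $p<\infty$. The numbers $\mu_4$ and $B_p$ do not depend on $d$.

This covers sub-Gaussian sources as well as Laplace and log-normal ones.

We write $L=\log d$ and always take $d$ large. Positive constants $c,C$ may depend on $\mu_4$, on $(B_p)$ and on parameters declared fixed. An event holds *with overwhelming probability* (w.o.p.) if, for every $K$, it fails with probability at most $d^{-K}$ once $d\ge d_0(K)$. Such bounds are uniform in the starting point and the horizon.

**Lemma 2.2** (Convergence with Warm Initialization). *Fix $C_0$. Suppose $\sin^2\angle(u_0,a_i)\le C_0/d$, and let $\eta_t=1/(\kappa(t+d^2))$. For each $n\ge d^{5/2}$, w.o.p.,*
$$\tan^2\angle(u_n,a_i)=(1+o(1))\frac{\mu_{6,i}\,d}{\kappa^2n}.$$

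### 2.1 Key Lemma on a Single Step

We work in source coordinates. For a step from time $t$ with stepsize $\eta$, put
$$v=A^\top u_t,\quad x=\sqrt d\,v,\quad \bar v=\|v\|_\infty,\quad\bar x=\|x\|_\infty,\quad f=\textstyle\sum_jv_j^4,$$
$$Z=A^\top X_{t+1},\qquad S=\langle v,Z\rangle,\qquad g=\varsigma S^3(Z-Sv).$$
The noise and signal strengths of the step are
$$h=15d\eta^2,\qquad b=\frac{\kappa\eta}d,\qquad\text{so that}\qquad b^2=\rho h,\quad\rho=\frac{\kappa^2}{15d^3},\quad T_\star=\frac{\chi^3}{\rho L^2}.\tag{2.1}$$
A superscript $+$ marks the value after the step, and $\Delta$ the increment. In one-step statements, $\mathbb E$ is conditional on the past. We write $O_*(s)$ for a random variable whose conditional $p$-th moment norm is at most $C_ps$ for every $p$.

**Lemma 2.3.** *Let $w$ be a unit vector determined by the past.*

*(a) We have $\langle g,w\rangle=O_*(1)$, $|g|^2=O_*(d)$, $\mathbb Eg_k=\kappa v_k(v_k^2-f)$ and $\mathbb Eg_k^2=15+O(\bar v)$. The quantity $\nu=\mathbb E|g|^2/(15d)$ satisfies $\nu\ge1/30$ and $\nu=1+O(\bar v)$.*

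*(b) If $h\le1$ and $\langle g,w\rangle=O_*(s)$, then*
$$\langle v^+,w\rangle=(1-\tfrac12\eta^2|g|^2)\langle v,w\rangle+\eta\langle g,w\rangle+O_*\big((\eta+h)(h|\langle v,w\rangle|+\eta s+\eta^2)\big).$$

*(c) If $\eta\le1/d$, then $\xi=x^+-\mathbb Ex^+$ satisfies $\langle\xi,w\rangle=O_*(\sqrt h)$ and $\mathbb E\xi_k^2=h(1+O(\bar v))$, and*
$$x_k^+=x_k\{1+b(x_k^2-df)-\nu h/2\}+\xi_k+O(h/\sqrt d).\tag{2.2}$$

*(d) Let $\eta\le1/d$, let $J\subset[d]$ omit one or two indices, and put $\theta=\sum_{j\in J}v_j^2$. Then $\Delta\theta=O_*(\eta\sqrt\theta+\eta^2d)$ and*
$$\mathbb E\Delta\theta=2\eta\kappa\Big(\sum_{j\in J}v_j^4-\theta f\Big)+\eta^2d\big\{(1-\theta)\mathbb ES^6+O(d^{-1/2})\big\}.\tag{2.3}$$
*For $J=[d]\setminus\{i\}$, this gives*
$$\mathbb E\Delta\theta=-2\eta\kappa\theta(1+O(\theta))+\eta^2d\big\{\mu_{6,i}+O(\sqrt\theta+d^{-1/2})\big\}.\tag{2.4}$$

## 3 Estimating a Single Component: Arbitrary Initialization Case

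The schedule has two fixed parameters, $\alpha\in(4/5,1)$ and $\gamma\in(0,1/10)$.

> **Algorithm 1.** Run (1.1) through four consecutive phases.
>
> 1. *Mixing.* Take $\lceil d^{5/2}L^2\rceil$ steps of size $d^{-7/4}$.
> 2. *Search.* Put $\ell=\alpha L/\chi$ and $z=d^{-\gamma}$. While $z<d^\gamma$, take a step of size $\eta=\dfrac{\kappa\ell}{15d^2}(z+z^{-2})$ and replace $z$ by $z\exp(15d\eta^2)$.
> 3. *Selection.* Take $5\lceil d^{3-\gamma}\rceil$ steps of size $d^{-2}$.
> 4. *Refinement.* Take steps of size $1/(\kappa s)$ for $s=d^2,d^2+1,\dots$

**Theorem 3.1** (Error Bound with Arbitrary Initialization). *Fix $\epsilon\in(0,1)$, let $\alpha=(1+\epsilon^2/4)^{-1/2}$, and fix a sufficiently small $\gamma$. For every unit vector $u_0$ and every $T\ge(1+\epsilon)T_\star$, w.o.p. there is an index $\mathcal I$ for which Algorithm 1 satisfies*
$$\tan^2\angle(u_T,a_{\mathcal I})\le(1+\epsilon)\frac{\mu_{6,\mathcal I}\,d}{\kappa^2(T-T_\star)}.$$

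The schedule depends on neither the data nor $T$. For comparison, the condition of Li and Jordan requires $T\gtrsim d^{4+2K}$ to reach failure probability $d^{-K}$. If the sources share one law and $u_0$ is uniform, then $\mathcal I$ can be taken uniform by symmetry.

### 3.1 Initialization in the Intermediate Region

Once some coordinate exceeds $d^{-1/2}$ by a power of $d$, a warm start costs only $o(T_\star)$ further samples. No gap between the leading coordinates is needed.

**Lemma 3.2.** *If $\bar x\ge d^\gamma$ when the selection phase begins, then w.o.p. $1-\bar v^2\le C/d$ when it ends.*

### 3.2 Initialization in the Cold Region

The coordinates interact through the term $df$ in (2.2). The next lemma keeps this term small.

**Lemma 3.3.** *Fix $\delta\in(0,1/11)$. There is $c_\delta\in(0,1/10)$, independent of $\gamma$, such that for every $u_0$, w.o.p., all but $d^{1-c_\delta}$ coordinates satisfy $|x_k|\le\delta\sqrt L$ throughout the search phase.*

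**Lemma 3.4.** *The search phase has $(\alpha^{-2}+o(1))T_\star$ steps. If $\gamma$ is small enough given $\alpha$, then for every $u_0$, w.o.p., $\bar x\ge d^\gamma$ when it ends.*

The following heuristic explains the constant; the proofs do not rely on it. In the clock $s=\sum h$, a coordinate resembles the diffusion
$$\mathrm dx=\big(-x/2+(b/h)x^3\big)\,\mathrm ds+\mathrm dW.$$
By (2.1), the number of samples used is $\rho^{-1}\int(b/h)^2\mathrm ds$. Among $d$ coordinates, one can expect a noise path of energy $\frac12\int\dot W^2\mathrm ds$ up to $\log d$. The cheapest escape under this budget has $x^2=\ell e^s$ and $\dot W=\psi(x)$, where
$$\psi(x)=\frac{x}{1+x^6/\ell^3}.\tag{3.1}$$
Its cost and energy are evaluated by
$$\int_0^\infty\frac{\mathrm dz}{1+z^3}=\int_0^\infty\frac{z\,\mathrm dz}{1+z^3}=3\chi,\qquad\int_0^\infty\frac{z^3\,\mathrm dz}{(1+z^3)^2}=\chi,\qquad\int_0^\infty\frac{\mathrm dz}{(1+z^3)^2}=2\chi.\tag{3.2}$$

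## 4 Estimating a Single Component: Lower Bounds

A *schedule* is a deterministic sequence of stepsizes. A *rule* may choose $\eta_t$ from $u_0,X_1,\dots,X_t$ and even $A$. We consider two settings, each with a fixed parameter $\sigma$.

- **(S1)** Stepsizes lie in $[0,d^{-2/3}]$, and $\sigma=1$.
- **(S2)** Stepsizes lie in $[0,\infty)$, and $\sigma\ge1$ satisfies $\mathbb Ee^{\lambda Z_j}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$ and $j$.

Setting (S1) includes Algorithm 1 and the schedule of Li and Jordan. Setting (S2) with $\sigma=1$ is the strictly sub-Gaussian case. It includes Rademacher and uniform sources and the Gaussian mixture in their experiments.

**Theorem 4.1** (Lower Bounds with Uniform Initialization). *Let $u_0$ be uniform and independent of the data, and assume (S1) or (S2). Fix $\epsilon\in(0,1)$ and $K$. There are $c,C>0$ such that, for any given schedule or rule, the applicable statements below hold with probability at least $1-d^{-c}$.*

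*(a) For a schedule, $\max_i|\langle u_t,a_i\rangle|\le C\sqrt{L/d}$ for all $t\le(1-\epsilon)T_\star/\sigma^4$.*

*(b) For a rule, the same bound holds for all $t\le(1-\epsilon)T_\star/(16\sigma^4)$.*

*(c) For a schedule, if $\sigma=1$ and $T\in[(1+\epsilon)T_\star,d^K]$ is given, then for all $i$,*
$$\sin^2\angle(u_T,a_i)\ge(1-\epsilon)\frac{\mu_{6,i}\,d}{\kappa^2(T-T_\star)}.$$

The parameter $\sigma$ enters because a very large step replaces the iterate by a normalized observation, whose coordinates have the tails of the sources.

### 4.1 Key Lemmas in the Lower Bound Analysis

The function (3.1) yields a potential whose growth per sample has a bound that does not depend on the stepsize.

**Lemma 4.2.** *Assume (S1) or (S2). Fix $\delta\in(0,1)$, $Y>0$ and the ratio $\ell/L>0$. Put $\beta=(1-\delta)/\sigma^2$, $\phi(x)=\exp(\beta\int_0^x\psi)$ and $\tilde h=\min(h,1)$. If $\bar x\le Y\sqrt L$, then for every $k$,*
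$$\mathbb E\phi(x_k^+)\le\big(1+\tfrac12\beta\rho\ell^3-c\tilde h\big)\phi(x_k)+C\tilde h.$$

The second lemma limits how quickly accuracy can accumulate. It needs neither (S1) nor (S2).

**Lemma 4.3.** *Fix $\delta\in(0,1)$ and $K$. Let $d^2\le T\le d^K$ and $t_0\le T$ be deterministic. Under any rule with nonnegative steps, with probability at least $1-1/d$, every $i$ with $\langle u_{t_0},a_i\rangle^2\le1/2$ satisfies*
$$\frac1{\sin^2\angle(u_T,a_i)+\delta d/T}\le(1+\delta)\frac{\kappa^2(T-t_0)}{\mu_{6,i}\,d}+\frac{\delta T}d.$$

## 5 Additional Related Literature

The closest result is that of Li and Jordan (2021), which follows Ge et al. (2015) and Li, Wang and Liu (2016). We take from it the model, the use of separate stepsize phases, and a form of its reversed Gronwall inequality. Its proof preserves the gap between the two largest coordinates of $u_0$. Ren and Lee (2024) use a similar strategy for orthogonal multi-index regression. Our upper bound uses no information about $u_0$.

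Rattray (2002) and Basalyga and Rattray (2003) described the early dynamics of online ICA by a diffusion near an uninformative state. They predicted a $d^3$ time scale for a fixed number of non-Gaussian sources, and the diffusion in §3.2 is of their type. Wang and Lu (2017) derived scaling limits that contain the drift terms of Lemma 2.3 for one source. Genç et al. (2026) treat a fixed number of sources. For one source, Ben Arous et al. (2021) and Ricci et al. (2025) give rigorous bounds at the scale $d^3$, up to logarithms. The factor $\log^{-2}d$ and the sharp transition here come from extremes over $d$ sources.

Auddy and Yuan (2023) showed that $\sqrt{d/T}$ is the minimax rate. They attain it with a batch estimator from about $d^2$ samples. That estimator stores the sample and works with moment tensors, whereas (1.1) stores one vector. Ricci et al. (2025) reach $d^2$ online for one non-Gaussian direction, using the smoothing of Damian et al. (2023). Smoothing exploits the partial trace of the fourth moment. Under Assumption 2.1 this is $\mathbb E[|X|^2XX^\top]=(d+\mu_4-1)I$, which carries no information about $A$.

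Several ideas in the proofs are classical. Least-action escape paths and exponential potentials come from Freidlin and Wentzell (1984), and variational design of stepsizes appears in Saad and Rattray (1997). Escape from unstable points through intrinsic noise goes back to Pemantle (1990), and the exact analysis of $1/t$ steps to Chung (1954).

## 6 Summary

Under the conditions of Theorem 1.1, optimally scheduled online tensorial ICA spends $(1+o(1))T_\star$ samples finding a component. Each later sample adds about $\kappa^2/(\mu_6d)$ to its inverse squared error. The results are asymptotic in $d$, and we make no claim about their accuracy in moderate dimension. We have not determined the best constant for adaptive rules, or for unbounded steps when $\sigma>1$. Sources with unequal kurtoses are also not covered.

# Appendix

§A proves the theorems from the lemmas. §B, §C and §D prove the lemmas of §2, §3 and §4. §E collects the martingale tools.

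**Notations.** The *clock length* of a set of steps is the sum of their values of $h$. By Markov's inequality, an $O_*(s)$ variable has absolute value at most $d^\epsilon s$ w.o.p., for each fixed $\epsilon>0$. We intersect polynomially many overwhelming events without comment. We set $\operatorname{sign}(0)=1$.

## A Deferred Proofs of Main Results

### A.1 Proof of Theorem 3.1

By Lemmas 3.4 and 3.2, the first three phases take $(1+\epsilon^2/4+o(1))T_\star$ steps and w.o.p. end with $1-v_{\mathcal I}^2\le C/d$ for some $\mathcal I$. Since $T-T_\star\ge\epsilon T_\star$, the number of remaining steps is
$$n\ge(1-\epsilon/3)(T-T_\star)\ge d^{5/2}.$$
Apply Lemma 2.2 conditionally on the past, and use $(1-\epsilon/3)^{-1}\le1+\epsilon/2$. ∎

### A.2 Proof of Theorem 4.1

Let $\tau$ be the first time that $\bar x>Y\sqrt L$. Fix a small $\delta$. For fixed $r>0$, apply Lemma 4.2 with $\ell=L/(\chi\sqrt r)$, and put $\Gamma=1+\beta\rho\ell^3/2$.

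By (2.1), $\Gamma^{rT_\star}\le d^{\beta/(2\sqrt r)}$. By (3.2), $\int_0^\infty\psi=3\chi\ell/2$. So $\phi(Y\sqrt L)\ge d^{(3/2-\delta)\beta/\sqrt r}$ for all $Y\ge Y_0(r,\delta)$, and
$$\frac{\Gamma^{rT_\star}}{\phi(Y\sqrt L)}\le d^{-I(r)},\qquad I(r)=\frac{(1-\delta)^2}{\sigma^2\sqrt r}.\tag{A.1}$$
The even moments of the initial coordinate $x_{0,k}$ are at most those of a standard Gaussian. Since $\phi(x)\le e^{\beta x^2/2}$, we get $\mathbb E\phi(x_{0,k})\le C$.

**(b)** Let $r=(1-\epsilon)/(16\sigma^4)$ and $T=\lfloor rT_\star\rfloor$. Lemma 4.2 gives $\mathbb E\phi(x_{\tau\wedge T,k})\le C(1+T)\Gamma^T$. Markov's inequality and a union bound over $k$ give $\mathbb P(\tau\le T)\le Cd^{4-I(r)}$. For small $\delta$ we have $I(r)>4$.

**(a)** Let $r=(1-\epsilon)/\sigma^4$, so that $I(r)>1$ for small $\delta$. Cut the first $\lfloor rT_\star\rfloor$ steps into deterministic windows on which $\sum\tilde h\in[L^2,L^2+1]$. The last window may be shorter.

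Consider a window $[t_1,t_2)$ with predecessor $[t_0,t_1)$. The numbers $m_t=\mathbb E[\phi(x_{t,k});\tau>t]$ satisfy
$$m_{t+1}\le(\Gamma-c\tilde h_t)m_t+C\tilde h_t.$$
Since $\phi\le d^C$, it follows that
$$m_{t_1}\le\Gamma^{t_1-t_0}\big(d^Ce^{-cL^2/2}+C\big)\le C'\,\Gamma^{t_1-t_0}.$$
Applying Lemma 4.2 to the stopped process within the window gives
$$\mathbb P(t_1<\tau\le t_2)\le\frac{CdL^2\,\Gamma^{t_2-t_0}}{\phi(Y\sqrt L)}.\tag{A.2}$$
For the first window, the same bound holds for $\mathbb P(\tau\le t_2)$ with $t_0=0$, by the initial moment bound.

Choose $r'$ with $I(r')\ge5$, and take $Y\ge\max\{Y_0(r,\delta),Y_0(r',\delta)\}$. At most $2r/r'$ windows have $t_2-t_0>r'T_\star$. For these, use (A.1) and (A.2) with parameter $r$. For the others, of which there are at most $d^3$, use parameter $r'$. Hence
$$\mathbb P(\tau\le rT_\star)\le CL^2\big(d^{1-I(r)}+d^{-1}\big).$$

**(c)** Let $t_0=\lfloor(1-\delta)T_\star\rfloor$. By (a), with probability at least $1-d^{-c}$, every $i$ meets the hypothesis of Lemma 4.3. We have $T\le(2/\epsilon)(T-T_\star)$ and $1\le\mu_{6,i}\le C$. The lemma therefore gives
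$$\sin^2\angle(u_T,a_i)\ge(1-C\delta/\epsilon)\frac{\mu_{6,i}\,d}{\kappa^2(T-T_\star)},$$
with $C$ independent of $\delta$. Take $\delta$ small. ∎

## B Secondary Lemmas in Warm Initialization Analysis

### B.1 Proof of Lemma 2.3

**(a)** By (E.1), $\langle w,Z\rangle=O_*(1)$ and $|Z|^2=d+O_*(\sqrt d)$. Hence $\langle g,w\rangle=O_*(1)$ and $|g|^2=dS^6+O_*(\sqrt d)$.

Independence gives $\mathbb ES^3Z_k=3v_k+(\mu_4-3)v_k^3$ and $\mathbb ES^4=3+(\mu_4-3)f$, which yield $\mathbb Eg_k$.

For $3\le j\le6$, the $j$-th cumulant of $S$ is $O(\bar v^{j-2})$. Thus $\mathbb ES^6=15+O(\bar v)$. Also $\mathbb ES^6\ge1$. These facts give the claims on $\nu$.

Finally, $S'=S-v_kZ_k$ is independent of $Z_k$, and $g_k=\varsigma S'^3Z_k+O_*(\bar v)$. This gives $\mathbb Eg_k^2$.

**(b)** We have $g\perp v$ and $v+\eta\varsigma S^3Z=(1+\varsigma\eta S^4)v+\eta g$. On the event $\eta S^4\le1/2$,
$$v^+=\frac{v+\tilde\eta g}{\sqrt{1+\tilde\eta^2|g|^2}},\qquad\tilde\eta=\frac\eta{1+\varsigma\eta S^4},\qquad|\tilde\eta-\eta|\le2\eta^2S^4.\tag{B.1}$$
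For $y\ge0$, we have $|(1+y)^{-1/2}-1|\le y$ and $|(1+y)^{-1/2}-1+y/2|\le y^2$. So the coefficient of $v$ is $1-\frac12\eta^2|g|^2+O_*((\eta+h)h)$, and that of $g$ is $\eta+O_*((\eta+h)\eta)$. The complementary event has probability at most $C_p\eta^p$ for every $p$, and contributes $O_*(\eta^3)$.

**(c)** Now $h\le15\eta$, so (b) gives
$$\langle\Delta x,w\rangle=\sqrt d\,\eta\langle g,w\rangle-\tfrac12\eta^2|g|^2\langle x,w\rangle+O_*(h/\sqrt d).$$
The middle term is $O_*(\sqrt h\,|\langle v,w\rangle|)$. Take means and variances, using (a) and $\bar v\ge d^{-1/2}$.

**(d)** On the same event, (B.1) gives
$$\Delta\theta=\frac{2\tilde\eta\langle v_J,g\rangle+\tilde\eta^2(|g_J|^2-\theta|g|^2)}{1+\tilde\eta^2|g|^2}.$$
Treating the complement as in (b), we obtain
$$\Delta\theta=2\eta\langle v_J,g\rangle+\eta^2d(1-\theta)S^6+O_*(\eta^2\sqrt d).$$
Part (a) gives the moment bound and (2.3). If $J$ omits only $i$, then $f=1+O(\theta)$, $\sum_Jv_j^4\le\theta^2$ and $S=\pm Z_i+O_*(\sqrt\theta)$. This gives (2.4). ∎

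### B.2 Proof of Lemma 2.2

Index time by $s=t+d^2$. Let $\theta_s=1-v_i^2$ and $N_s=s^2\theta_s$, so that $N_{d^2}\le C_0d^3$. Let $\tau$ be the first $s$ with $\theta_s>s^{-1/4}$. For $s<\tau$, Lemma 2.3(d) gives
$$N_{s+1}-N_s=O(s^{-5/4})N_s+d\big(\mu_{6,i}/\kappa^2+O(d^{-1/4})\big)+e_s,\tag{B.2}$$
where $e_s=O_*(\sqrt{N_s}+d)$ is a martingale difference.

Put $M_s=\|\max_{j\le s}N_{j\wedge\tau}\|_p$, which is finite. Since $\sum_{s\ge d^2}s^{-5/4}\le Cd^{-1/2}$, (E.1) gives
$$M_s\le Cds+Cd^{-1/2}M_s+C_p\sqrt s\,(\sqrt{M_s}+d).$$
Hence $M_s\le C_pds$, and
$$\mathbb P(s\le\tau\le2s)\le(C_pd\,s^{-3/4})^p\le(C_ps^{-1/4})^p.$$
Summing over dyadic $s\ge d^2$ shows that $\tau=\infty$ w.o.p.

Now sum (B.2) up to $s=n+d^2$. On $\{\tau=\infty\}$,
$$N_s=nd\mu_{6,i}/\kappa^2+O(d^3)+R,\qquad\|R\|_p\le C_pd^{3/4}s.$$
Because $n\ge d^{5/2}$, both errors are $o(nd)$ w.o.p., and $s=(1+o(1))n$. Finally, $\tan^2\angle(u_n,a_i)=\theta_s/(1-\theta_s)$. ∎

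## C Secondary Lemmas in Arbitrary Initialization Analysis

### C.1 Proof of Lemma 3.2

Here $\eta=d^{-2}$ and $h=15d^{-3}$. Put $n=\lceil d^{3-\gamma}\rceil$, $m=\bar v^2$ and $m_0=d^{2\gamma-1}$. Divide the phase into blocks $I_1,\dots,I_5$ of $n$ steps each.

Call an adapted sequence *negligible* if its terms are $O_*(\sqrt h)$ and have conditional mean $O(h)$. Since $nh=O(d^{-\gamma})$, (E.1) shows that w.o.p. its sums over all intervals of the phase are $o(1)$. Also, w.o.p. every $x_k$ moves by at most $1/d$ per step.

**Step 1: approximate monotonicity.** At steps with $|x_k|\ge1$, (2.2) shows that $\Delta x_k/x_k-\eta\kappa(v_k^2-f)$ and $(\Delta x_k/x_k)^2$ are negligible. Thus $\Delta\log|x_k|=\eta\kappa(v_k^2-f)$, up to terms whose interval sums are $o(1)$.

Apply this to each fixed $k$, and to the current largest coordinate, for which $|x_k|\ge1$ always holds. For all $s\le t$,
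$$\log\bar v_t-\log\bar v_s\ge\eta\kappa\sum_{s\le j<t}(m_j-f_j)-o(1).\tag{C.1}$$
Since $f\le m$, the quantity $m$ never falls by more than a factor $1-o(1)$. In particular, $m\ge m_0/4$ throughout.

Likewise, $R_k=|v_k|/\bar v$ increases by at most $o(1)$ on any interval where $R_k\ge1/2$. So if $R_k\ge0.995$ at some time, then $R_k\ge0.99$ at all earlier times of the phase, and $v_k$ has kept its sign.

**Step 2: the remaining mass.** Let $J$ omit one or two indices, and put $\theta=|v_J|^2$. We claim that w.o.p., on every interval where $\theta\le1/5$,
$$c/d\le\theta\le C/d\quad\text{after the first $n$ steps of the interval.}\tag{C.2}$$
On such an interval $f\ge(1-\theta)^2/2\ge0.32$, so
$$-\theta\le\textstyle\sum_Jv_j^4-\theta f\le-0.12\,\theta.$$
For $y=d\theta$, Lemma 2.3(d) gives
$$\eta(c-2\kappa y)\le\mathbb E\Delta y\le\eta(C-0.24\kappa y),\qquad\Delta y/(1+y)=O_*(\sqrt h).$$
As in Step 1, $\Delta\log(1+y)$ equals $\mathbb E\Delta y/(1+y)$ up to terms with interval sums $o(1)$. This drift is at least $c\eta$ when $y$ is below a small constant, and at most $-c\eta$ when $y$ is above a large constant. Since $\eta n\gg L$, the process cannot spend $n$ consecutive steps in either region. After leaving a region, it can re-enter only to depth $o(1)$. This proves (C.2).

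**Step 3: ties do not last.** Fix $k\ne l$ and signs $\epsilon_k,\epsilon_l$, and let $\theta=1-v_k^2-v_l^2$. Call a state *tied* if $\epsilon_kv_k,\epsilon_lv_l\ge0.99\bar v$ and $m\ge m_0/4$. We consider two types of tied state, each with a noise level $s$:

- Type 1: $\mu_4>1$ or $\theta\ge0.1$. Set $s=1$.
- Type 2: $\mu_4=1$ and $\theta$ obeys the bounds in (C.2). Set $s=d^{-3/2}$.

We show that w.o.p. no block consists entirely of tied states of one type.

Let $w=(\epsilon_ke_k-\epsilon_le_l)/\sqrt2$, where $e_j$ are the coordinate vectors. Put $D=\langle v,w\rangle$ and $Q=S^3\langle Z,w\rangle$. Independence gives
$$\mathbb ES^2\langle Z,w\rangle^2=1+2D^2+\tfrac12(\mu_4-3)(1-\theta)\ge\theta+\tfrac12(\mu_4-1)(1-\theta).$$
By Jensen's inequality under the probability measure $\langle Z,w\rangle^2\,\mathrm d\mathbb P$, $\mathbb EQ^2$ is at least the cube of this quantity. So $\mathbb EQ^2\ge cs^2$.

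We also have $Q=O_*(s+|D|)$. This is immediate for Type 1. For Type 2 the sources are Rademacher, and $\langle Z,w\rangle\ne0$ forces $|v_kZ_k+v_lZ_l|=\sqrt2|D|$. Hence $Q=O_*((|D|+\sqrt\theta)^3)$.

Next, $\langle g,w\rangle=\varsigma(Q-S^4D)$ has mean $\kappa D(v_k^2+|v_kv_l|+v_l^2-f)$. In a tied state the last factor is at least $m_0/4$. Put $\lambda=\eta\kappa m_0/8$, and note that $\eta^2d=o(\lambda)$ and $\eta\le s$. Lemma 2.3(b) gives
$$D\,\mathbb E\Delta D\ge\lambda D^2-C\eta^2s|D|,\qquad\Delta D=O_*(\eta(s+|D|)),$$
$$c\eta^2s^2-C\eta^2D^2\le\mathbb E(\Delta D)^2\le C_2\eta^2(s^2+D^2).$$
Let $\omega^2=C_2\eta^2s^2/\lambda\in[d^{-5},1]$ and $P=D^2+\omega^2$. Then $\mathbb E(\Delta D)^2\le\lambda P$ and $\Delta D=O_*(\sqrt{\lambda P})$.

Expand $\log P$ in $D$ on the event $|\Delta D|\le\sqrt P/2$, where its third derivative is $O(P^{-3/2})$. The complement has probability at most $C_p\lambda^p$ for all $p$, and $|\log P|\le5L$. We get $\Delta\log P=O_*(\sqrt\lambda)$ and
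$$\begin{aligned}\mathbb E\Delta\log P&=\frac{2D\,\mathbb E\Delta D}P+\frac{\omega^2-D^2}{P^2}\,\mathbb E(\Delta D)^2+O(\lambda^{3/2})\\&\ge\lambda\Big(\frac{D^2}P+c\,\frac{\omega^4}{P^2}-o(1)\Big)\ge c'\lambda.\end{aligned}$$
Apply (E.1) to the centered increments at the tied steps of the given type. W.o.p., if these steps fill a block, then $\log P$ increases by at least $c'\lambda n/2\asymp d^\gamma$. This is impossible, since $|\log P|\le5L$.

**Step 4: conclusion.** Work on the events above, for all pairs and signs. Suppose $m<0.9$ throughout $I_4$. By (C.1), some time in $I_4$ has
$$m-f\le L/(\eta\kappa n)=o(m_0).$$
If only one coordinate had $R_k\ge0.995$ at that time, then
$$m-f=\textstyle\sum_jv_j^2(m-v_j^2)\ge(1-0.995^2)\,m(1-m)\ge cm_0.$$
So there are two such coordinates. By Step 1 they are tied throughout $I_1\cup I_2\cup I_3$.

If $\mu_4>1$, or if $m\le0.45$ throughout $I_1$, then all of $I_1$ is of Type 1. Otherwise $\mu_4=1$ and $m\ge0.449$ on $I_2\cup I_3$, so $\theta\le1/5$ there. By (C.2), all of $I_3$ is then of Type 2. Both cases contradict Step 3.

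Hence $m\ge0.9$ at some time in $I_4$. Then $m\ge0.89$ on $I_5$, with a fixed leading index $i$. Apply (C.2) with $J=[d]\setminus\{i\}$. ∎

### C.2 Proof of Lemma 3.3

In the first two phases $\eta\le d^{-7/4}$. So $|\xi|=O_*(d^{-3/4})$, and w.o.p. $|\xi_t|\le d^{-2/3}$ at all their steps.

Cut these phases into $O(L^2)$ windows of clock length in $[1,2]$, the last possibly shorter. Put $\delta'=\delta/500$. Call $k$ *noisy* in a window if a partial sum of the $\xi_{t,k}$, taken from the start of the window, reaches $\delta'\sqrt L$ in absolute value.

**Few coordinates are noisy.** Let $N=\lceil d^{1-2c_\delta}\rceil$. Fix a window, $N$ coordinates, and a sign for each. Stop each signed partial sum when it reaches $\delta'\sqrt L$, add them, and divide by $\sqrt N$. The resulting martingale has increments $\langle\xi_t,w_t\rangle$ with predictable $|w_t|\le1$. Its predictable variance is at most $C$.

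By (E.2), the probability that it reaches $\delta'\sqrt{NL}$ while all $|\xi_t|\le d^{-2/3}$ is at most $\exp(-\delta'^2NL/C)$. The number of choices of coordinates and signs is at most
$$(2ed/N)^N\le\exp\{N(2c_\delta L+2)\}.$$
For small $c_\delta$, w.o.p. every window therefore has fewer than $N$ noisy coordinates.

At most $d^{4/5}$ coordinates start with $|x_k|>d^{1/10}$. Discard these and all noisy coordinates. Fewer than $d^{1-c_\delta}$ are discarded.

**The other coordinates stay small.** The multiplier in (2.2) lies in $[0,1-h/120]$ whenever $(b/h)x_k^2\le1/120$. During mixing, $b/h=O(d^{-1/4})$, so this holds if $|x_k|\le2d^{1/10}$. During search, $b/h=z^2/(\ell(1+z^3))\le1/L$, so it holds if $|x_k|\le\delta\sqrt L$.

By Lemma E.1 and induction on time, a remaining coordinate satisfies, after $j$ complete windows,
$$|x_k|\le e^{-j/120}d^{1/10}+3\delta'\sqrt L\Big(1+\frac1{1-e^{-1/120}}\Big)\le e^{-j/120}d^{1/10}+0.8\,\delta\sqrt L.$$
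Mixing contains at least $7L^2$ windows. So this bound implies both conditions needed for the induction, and proves the lemma. ∎

### C.3 Proof of Lemma 3.4

Sums here run over the search phase, which ends at time $t_1$. Since $\Delta\log z=h=O(d^{-5/2})$, they are Riemann sums in $\log z$. By (2.1) and (3.2), the number of steps is
$$\frac1\rho\sum\Big(\frac bh\Big)^2h=\frac{1+o(1)}{\rho\ell^2}\int_0^\infty\frac{z^3\,\mathrm dz}{(1+z^3)^2}=(\alpha^{-2}+o(1))T_\star.$$

Choose $\delta\in(0,1/11)$ with $(1-\delta)\sqrt\alpha>e^{2\delta^2}\alpha$, and take $c_\delta$ from Lemma 3.3. Let $\tau$ be the first time in the phase at which $\bar x>d^{c_\delta/4}$.

**Case 1: $\tau\le t_1$.** At the largest coordinate $k$ we have $x_k^2\ge df$. Hence
$$\bar x^+\ge(1-C_1h)\bar x+\operatorname{sign}(x_k)\xi_k-Ch/\sqrt d,$$
where $C_1$ does not depend on $\gamma$. The phase has clock length $2\gamma L+o(1)$. By (E.1), w.o.p. all partial sums of the last two terms are at most $d^{c_\delta/16}$ in absolute value. Lemma E.1 then gives, for small $\gamma$,
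$$\bar x_{t_1}\ge d^{c_\delta/4-3C_1\gamma}-4d^{c_\delta/16}\ge d^\gamma.$$

**Case 2: $\tau>t_1$.** Now $\nu=1+o(d^{-1/3})$ throughout the phase. On the event of Lemma 3.3,
$$df=d^{-1}\textstyle\sum_jx_j^4\le\delta^2L+d^{-c_\delta}\bar x^4\le2\delta^2L.$$
We linearize around the deterministic path $\zeta_t=\sqrt{\ell z_t}$. Convexity gives $y^3\ge3\zeta^2y-2\zeta^3$ for $y\ge0$, and $|x_k^+|\ge\operatorname{sign}(x_k)x_k^+$. With $\tilde\xi_{t,k}=\operatorname{sign}(x_{t,k})\xi_{t,k}$, (2.2) yields, for every $k$,
$$|x_{t+1,k}|\ge G_t|x_{t,k}|-2b_t\zeta_t^3+\tilde\xi_{t,k}-Ch_t/\sqrt d.\tag{C.3}$$
The coefficients are deterministic:
$$G_t=1-h_t/2+3b_t\zeta_t^2-\varepsilon_t,\qquad\varepsilon_t=2\delta^2Lb_t+d^{-1/3}h_t.$$

Let $\psi_t=\psi(\zeta_t)=\zeta_t/(1+z_t^3)$. Define weights by $w_{t+1}=w_t/G_t$, with $w_t=\psi_t$ at the start of the phase. Since $b\zeta^2=hz^3/(1+z^3)$,
$$\log(\psi_{t+1}/\psi_t)=h_t/2-3b_t\zeta_t^2+O(h_t^2).$$
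Thus $\Delta\log(w_t/\psi_t)=\varepsilon_t+O(h_t^2)$. By (3.2), $\sum\varepsilon_t=6\chi^2\delta^2/\alpha+o(1)\le1.5\,\delta^2$. So
$$1-o(1)\le w_{t+1}/\psi_t\le e^{2\delta^2}.$$
Using (3.2) again, and $\chi\ell=\alpha L$,
$$\sum\psi_t^2h_t=(2\alpha+o(1))L,\qquad2\sum\psi_tb_t\zeta_t^3=(2\alpha+o(1))L.$$
Multiply (C.3) by $w_{t+1}$, sum, and drop the nonnegative initial term:
$$w_{t_1}|x_{t_1,k}|\ge\sum w_{t+1}\tilde\xi_{t,k}-(2\alpha e^{2\delta^2}+o(1))L.\tag{C.4}$$

From time $\tau$ on, replace $\tilde\xi_t$ by independent $N(0,h_tI)$ vectors. This changes nothing on $\{\tau>t_1\}$. By Lemma 2.3(c), the martingale $\sum w_{t+1}\tilde\xi_t$, divided by $(\sum w_{t+1}^2h_t)^{1/2}$, then meets the hypotheses of Lemma E.2. So w.o.p. some $k$ has
$$\sum w_{t+1}\tilde\xi_{t,k}\ge2(1-\delta)\sqrt\alpha\,L.$$
By the choice of $\delta$, the right side of (C.4) is at least $cL$ for this $k$. Since $w_{t_1}\le C\sqrt L\,d^{-5\gamma/2}$, we conclude that $\bar x_{t_1}\ge d^\gamma$. ∎

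## D Secondary Lemmas in Lower Bound Analysis

### D.1 Proof of Lemma 4.2

Write $x$ for $x_k$. We have $1\le\phi\le d^C$ and $|\phi^{(j)}|\le CL^{j/2}\phi$ for $j\le3$. Also $\psi'\le1$, and $\psi(x)/x\in[c,1]$ for $|x|\le Y\sqrt L$.

**Small steps: $h\le d^{-1/20}$.** This case covers all of (S1). Lemma 2.3(a,b) gives $\Delta x=O_*(\sqrt h)$ and
$$\mathbb E\Delta x=bx(x^2-df)-hx/2+O(hd^{-1/40}),\qquad\mathbb E(\Delta x)^2=h(1+O(d^{-1/50})).$$
Expand $\phi$ to second order. On $\{|\Delta x|\le1/L\}$, the expected remainder is $O(L^{3/2}h^{3/2})\phi(x)$. On the complement, it is at most $d^C\,\mathbb E[|\Delta x|^3;|\Delta x|>1/L]=o(h)$.

Drop the nonpositive term $-\beta b\,df\,x\psi$, and use $\psi(x-\psi)=(\psi x^3)^2/\ell^3$, where $\psi$ abbreviates its value at $x$. This gives
$$\frac{\mathbb E\phi(x^+)}{\phi(x)}-1\le\beta\Big\{b\,\psi x^3-\frac h{2\ell^3}(\psi x^3)^2\Big\}-\frac h2\beta(1-\beta)\psi^2+h.$$
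Since $b^2=\rho h$, the expression in braces is at most $\rho\ell^3/2$. The last two terms sum to at most $-h$ unless $|x|\le C$, in which case $\phi(x)$ is bounded. The claim follows.

**Large steps: $h>d^{-1/20}$, under (S2).** The function $\int_0^x\psi$ is concave in $x^2$. So, with $\lambda=\beta/(1+x^6/\ell^3)\in[c,\beta]$,
$$\phi(y)\le\phi(x)\,e^{\lambda(y^2-x^2)/2}\quad\text{for all }y.\tag{D.1}$$
Write $e^{\lambda y^2/2}=\mathbb E_Ge^{\sqrt\lambda Gy}$ with $G$ standard normal, and apply (S2). For any fixed angle $\varphi$,
$$\mathbb Ee^{\lambda(x\cos\varphi+Z_k\sin\varphi)^2/2}\le(1-\lambda\sigma^2\sin^2\varphi)^{-1/2}\exp\Big\{\frac{\lambda x^2\cos^2\varphi}{2(1-\lambda\sigma^2\sin^2\varphi)}\Big\}.$$
Since $\lambda\sigma^2\le1-\delta$, this and (D.1) give
$$\mathbb E\phi(x\cos\varphi+Z_k\sin\varphi)\le\phi(x)\exp\{(C-cx^2)\sin^2\varphi\}.\tag{D.2}$$

Put $q=\varsigma\eta\sqrt d\,S^3$. W.o.p., $|Z_k|\le L$ and
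$$x^+=\frac{x+qZ_k}{\sqrt{1+2qS/\sqrt d+q^2|Z|^2/d}}=\frac{x+qZ_k}{\sqrt{1+q^2}}\,(1+O(d^{-2/5})).$$
The exceptional event contributes $O(1/d)$ to $\mathbb E\phi(x^+)$.

Let $S'=S-v_kZ_k$ and $\varphi=\arctan(\varsigma\eta\sqrt d\,S'^3)$. Both are independent of $Z_k$. By the Berry–Esseen theorem, the distribution function of $S'$ is uniformly within $C\bar v$ of the standard normal one. Hence $\mathbb P(|S'|<d^{-1/5})\le Cd^{-1/5}$ and $\mathbb E\sin^2\varphi\asymp\tilde h$.

On $\{|S'|<d^{-1/5}\}$, use $(x^+)^2\le x^2+Z_k^2+1$, (D.1) and $\mathbb Ee^{\lambda Z_k^2/2}\le\delta^{-1/2}$. This event contributes at most $Cd^{-1/5}\phi(x)$.

On its complement, $S/S'=1+O(d^{-1/5})$, so $x^+=x\cos\varphi+Z_k\sin\varphi+O(Ld^{-1/5})$. Condition on $S'$ and apply (D.2):
$$\frac{\mathbb E\phi(x^+)}{\phi(x)}\le\mathbb E\exp\{(C-cx^2)\sin^2\varphi\}+O(d^{-1/6}).$$
The error term is $o(\tilde h)$. The right side is at most $1-c\tilde h$ when $|x|$ exceeds a large constant. Otherwise it is at most $1+C\tilde h$, and $\phi(x)$ is bounded. ∎

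### D.2 Proof of Lemma 4.3

Fix $i$, and put
$$\theta=1-v_i^2,\quad\omega=\delta d/T,\quad\vartheta=\theta+\omega,\quad\Lambda=3L/\delta^2,\quad\Phi(\theta)=e^{\Lambda\omega/\vartheta}.$$
We prove that, for every $\eta\ge0$,
$$\mathbb E\Delta\Phi\le\frac{(1+\delta)\kappa^2\Lambda\omega}{\mu_{6,i}\,d}\,\Phi+\frac{C\Lambda\omega}d.\tag{D.3}$$
The quantities $\Phi$, $|\Phi'|$, $\Phi''$ and $1/\omega$ are polynomially bounded in $d$. So the last term absorbs contributions from the complement of any overwhelming event, and we omit these below.

Let $y=Z-Sv$. Then $y_i=O_*(\sqrt\theta)$ and $\mathbb Ey_i^2=\theta$. W.o.p., $|y|^2\ge d/2$ and $y_i^2\le d^{1/10}\theta$. With $\hat y=y/|y|$,
$$v^+=v\cos\varphi+\hat y\sin\varphi,\qquad\sin^2\varphi=\frac{\eta^2S^6|y|^2}{(1+\varsigma\eta S^4)^2+\eta^2S^6|y|^2}.$$
By Cauchy–Schwarz, $-\Delta\theta\le\hat y_i^2\le2y_i^2/d$.

Within distance $2d^{-9/10}\vartheta$ of $\theta$, the derivative $\Phi'=-\Lambda\omega\Phi/\vartheta^2$ changes by a factor $1+o(1)$. On that interval and to its right, $0\le\Phi''\le C\Lambda|\Phi'(\theta)|/\vartheta$. In particular,
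$$\mathbb E(\Delta\Phi)_+\le3|\Phi'|\,\theta/d.\tag{D.4}$$
Take a large constant $M$ and then a small constant $\vartheta_0\le1/M$. There are three cases.

**Case 1: $\vartheta>\vartheta_0$.** Here $|\Phi'|\le C\Lambda\omega$, so (D.4) implies (D.3).

**Case 2: $\vartheta\le\vartheta_0$ and $\eta^2d^2\ge M\vartheta$.** By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have $1/2\le S^2\le C$, $y_i^2\le C\theta$ and $|y|^2\ge d/2$. These constants do not depend on $M$. On this event, $\sin^2\varphi\ge c\min(1,\eta^2d)\ge cM\vartheta/d$. For large $M$,
$$\Delta\theta\ge v_i^2\sin^2\varphi-2|\hat y_i\sin\varphi|-\hat y_i^2\ge\tfrac12cM\vartheta/d.$$
The event therefore contributes at most $-c'M|\Phi'|\vartheta/d$ to $\mathbb E\Delta\Phi$. For large $M$ this outweighs (D.4).

**Case 3: $\vartheta\le\vartheta_0$ and $\eta^2d^2<M\vartheta$.** Then $\eta\le1/d$, and Lemma 2.3(d) gives $\mathbb E(\Delta\theta)^2\le C_M\eta^2\vartheta$. By Taylor's theorem and (2.4),
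$$\mathbb E\Delta\Phi\le|\Phi'|\Big\{2\eta\kappa\theta(1+C\vartheta_0)-\eta^2d\big(\mu_{6,i}-C\sqrt{\vartheta_0}-o(1)\big)\Big\}.$$
Maximize over $\eta$ and use $|\Phi'|\theta^2\le\Lambda\omega\Phi$. For small $\vartheta_0$ this gives (D.3).

If $\theta\ge1/2$ at time $t_0$, then $\Phi\le2$ at that time. Iterating (D.3), conditionally on the past at $t_0$, gives
$$\mathbb E\Phi(\theta_T)\le(2+C\Lambda)\exp\Big\{\frac{(1+\delta)\kappa^2\Lambda\omega(T-t_0)}{\mu_{6,i}\,d}\Big\}.$$
By Markov's inequality, $\Phi(\theta_T)$ exceeds $d^3$ times the exponential with probability $O(Ld^{-3})$. Take logarithms, divide by $\Lambda\omega$, and note that $3L/(\Lambda\omega)=\delta T/d$. A union bound over $i$ finishes the proof. ∎

## E Martingale Tools

Let $(e_t)$ be real martingale differences. For $p\ge2$, the inequalities of Burkholder (1973) and Minkowski give
$$\Big\|\max_n\Big|\sum_{t<n}e_t\Big|\Big\|_p\le C_p\Big(\sum_t\|e_t\|_p^2\Big)^{1/2}.\tag{E.1}$$
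If the conditional variances sum to at most $V$, the inequality of Freedman (1975), applied to the supermartingale differences $\min(e_t,B)$, gives for $y,B>0$
$$\mathbb P\Big(\max_n\sum_{t<n}e_t\ge y,\ \max_te_t\le B\Big)\le\exp\Big\{-\frac{y^2}{2(V+By)}\Big\}.\tag{E.2}$$

The next lemma is a form of Lemma D.1 of Li and Jordan (2021).

**Lemma E.1.** *Let $y_{t+1}=q_ty_t+e_t$, where $q_t\in[0,1]$ and $|\sum_{j<t}e_j|\le\epsilon$ for all $t$. Then $|y_t-y_0\prod_{j<t}q_j|\le2\epsilon$. If only $y_{t+1}\ge q_ty_t+e_t$ is assumed, the lower bound on $y_t$ remains valid.*

*Proof.* Unroll the recursion. The weight of $e_j$ lies in $[0,1]$ and is nondecreasing in $j$. So the weighted sum is a nonnegative combination of tail sums $\sum_{j\le i<t}e_i$, with total coefficient at most one. ∎

The last lemma shows that the largest of $d$ martingales is about as large as it would be under independence.

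**Lemma E.2.** *Let $M_n=\sum_{t<n}e_t$ be a martingale in $\mathbb R^d$, and let deterministic numbers $q_t\in[0,1/d]$ satisfy $\sum_{t<n}q_t=1$. Suppose that $\langle e_t,w\rangle=O_*(\sqrt{q_t})$ for all predictable unit vectors $w$, and that each coordinate of $e_t$ has conditional variance $q_t(1+O(d^{-1/3}))$. Then for fixed $\epsilon\in(0,1/2)$, w.o.p.,*
$$\max_kM_{n,k}\ge(1-2\epsilon)\sqrt{2L}.$$

*Proof.* Put $\mu=(1-\epsilon)\sqrt{2L}$, $s_t=\epsilon^2+\sum_{t\le j<n}q_j$, and
$$H(y,s)=s^{-1/2}e^{-(y-\mu)^2/(2s)},\qquad\Psi_t=\sum_kH(M_{t,k},s_t).$$
Then $\partial_sH=\frac12\partial_y^2H$ and $\Psi_0\ge c\,d^{\epsilon}$.

For $s\in[\epsilon^2,2]$ and $j\le4$, the derivatives $\partial_y^jH$ are bounded. Separating the cases $|y-\mu|\le L$ and $|y-\mu|>L$ also shows that
$$|\partial_y^jH(y',s')|\le CL^4\{H(y,s)+1/d\}\quad\text{if }|y'-y|\le1/L,\ |s'-s|\le1/d.$$

Let $\tau$ be the first time at which $|\Psi_t-\Psi_0|>\Psi_0/2$. For $t<\tau$, Taylor's theorem gives
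$$\Delta\Psi=\sum_k\partial_yH\cdot e_{t,k}+\frac12\sum_k\partial_y^2H\cdot(e_{t,k}^2-q_t)+O_*(L^4q_t^{3/2}\Psi_0),$$
with derivatives evaluated at $(M_{t,k},s_t)$. Coordinates with $|e_{t,k}|>1/L$ are covered by the remainder, because $|e_{t,k}|^3\mathbf 1\{|e_{t,k}|>1/L\}=O_*(q_t^{3/2}/d)$.

Since $H$ is bounded, $\sum_k(\partial_yH)^2\le CL^8\Psi_0$. So the first sum is a martingale difference of size $O_*(L^4\sqrt{q_t\Psi_0})$. The second sum is $O_*(L^4q_t\Psi_0)$ and has conditional mean $O(L^4q_td^{-1/3}\Psi_0)$. By (E.1),
$$\|\Psi_{n\wedge\tau}-\Psi_0\|_p\le C_pL^4\big(\sqrt{\Psi_0}+d^{-1/3}\Psi_0\big).$$
Hence $\Psi_n\ge\Psi_0/2$ w.o.p. But if every $M_{n,k}$ were below $(1-2\epsilon)\sqrt{2L}$, then $\Psi_n\le d\,\epsilon^{-1}e^{-L}=1/\epsilon$, which is smaller than $\Psi_0/2$. ∎
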